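\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}

\title{\bf A short proof of the high-resolution formula for Riemann--Liouville processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Luschgy and Pag\`es for the quadratic quantization error in $L^2[0,1]$ of the Riemann--Liouville process of any index $\rho>0$. The sharp upper bound comes from the mean value inequality for the subharmonic function $|y|^{1-l}$ on $\R^l\setminus\{0\}$, the lower bound from Jensen's inequality, and the eigenvalue asymptotics from the Schwarz lemma. For Gaussian vectors in a Hilbert space whose eigenvalues vary regularly with index less than $-1$, the same method proves the asymptotic optimality of the Luschgy--Pag\`es block quantizers and the sharp entropy asymptotics of the Strassen ball.
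\end{abstract}

\noindent{\em MSC: 60G15, 60E99, 41A46, 47B06.}

\section{Introduction}

Functional quantization asks how well a random path can be approximated by one of $n$ paths fixed in advance. For a square integrable random vector $X$ in a separable real Hilbert space $H$, the best possible error is
\[
e_n(X):=\inf\Big\{\big(\E\min_{a\in\alpha}\|X-a\|^2\big)^{1/2}:\ \alpha\subset H,\ 1\le\operatorname{card}(\alpha)\le n\Big\}.
\]
The sets $\alpha$ are called $n$-codebooks. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\lesssim y_n$ if $\limsup x_n/y_n\le1$. The Euclidean norm is $|\cdot|$ and the integer part is $[\,\cdot\,]$.

Let $X$ be centered Gaussian with infinite-dimensional support. It has a Karhunen--Lo\`eve expansion $X=\sum_{j\ge1}\lambda_j^{1/2}Z_ju_j$, in which $\lambda_1\ge\lambda_2\ge\dots>0$ are the nonzero eigenvalues of the covariance operator, the $u_j$ are orthonormal, and the $Z_j$ are independent standard normal variables. Our assumption is that
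\begin{equation}\label{RV}
\lambda_j\sim\varphi(j),\quad\text{where $\varphi$ is regularly varying with index $-b<-1$.}
\end{equation}
This means that $\varphi$ is positive and measurable and that $\varphi(cx)/\varphi(x)\to c^{-b}$ as $x\to\infty$, for each $c>0$.

\begin{Thm}[\cite{LP04}]\label{T1}
Under \eqref{RV},
\[
e_n(X)^2\sim\Big(\frac b2\Big)^{b-1}\frac b{b-1}\,\varphi(\log n)\log n\quad\text{as }n\to\infty.
\]
\end{Thm}

The worst-case counterpart concerns the Strassen ball $U_X:=\{\sum_j\lambda_j^{1/2}z_ju_j:\sum_jz_j^2\le1\}$. Its entropy number $e_n(U_X)$ is the infimum of all $r$ such that $n$ balls of radius $r$ in $H$ cover $U_X$.

\begin{Thm}[\cite{LPent}]\label{T2}
Under \eqref{RV}, $e_n(U_X)^2\sim(b/2)^b\varphi(\log n)$ as $n\to\infty$.
\end{Thm}

The main result of Luschgy and Pag\`es \cite{LP05}, Theorem~\ref{T3} below, gives the asymptotics of $e_n(X^\rho)$ in $H=L^2[0,1]$ for the Riemann--Liouville process
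\[
X^\rho_t:=\int_0^t(t-s)^{\rho-1/2}\,dW_s,\qquad t\in[0,1],\quad\rho>0,
\]
driven by a standard Brownian motion $W$. They deduce it in a few lines from Theorem~\ref{T1} and a theorem of Vu and Gorenflo \cite{VG} on singular values. All the difficulty lies in these two results, and we prove both.

The main simplification concerns the upper bound in Theorem~\ref{T1}. There one has to show that
\begin{equation}\label{Cl}
C(l):=\sup_{k\ge1}k^{2/l}e_k(N(0,I_l))^2
\end{equation}
is not much larger than $l$. In \cite{LP04} the relation $\liminf C(l)/l=1$ is reached through Zador's theorem, the behaviour of Zador's constant in high dimension \cite[Proposition~9.5]{GL}, and a further argument along subsequences to handle the supremum over $k$. A subadditivity argument of Dereich turns the lower limit into a limit in \cite{LP05}, and the later account \cite{LPW} follows the same route. We replace this whole chain by one explicit inequality, valid for all $k\ge1$ and $l\ge2$ (Proposition~\ref{P2}). Its proof needs no typical sets, no large deviations and no estimates of spherical caps. For the lower bound, a single Gaussian integral takes the place of the converse source coding theorem and Kolmogorov's water-filling formula, which are used in \cite{LP04}. Another approach to Theorem~\ref{T1}, through rate-distortion theory, is due to Dereich \cite{De}.

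Several ingredients are borrowed. The block quantizers and the choice of their sizes come from \cite{LP04,LP05}. Heavy-tailed random codebooks are the usual tool for Pierce's lemma \cite{Pi,GL}. Codebooks with uniformly distributed directions are classical \cite{Sa}; see \cite{PZ} for a recent study by means of incomplete beta functions. We know of no earlier use of subharmonicity to estimate their error. The lower bound is the dual form of Shannon's converse \cite{Be}, written out for a Gaussian vector. The idea of comparing a convolution operator with a normal operator is used by Dostani\'c \cite{Do}; see also \cite{DM} for the singular values of fractional integrals of order greater than $1/2$. Our estimate of the difference is a form of the classical piecewise polynomial approximation on a geometric mesh.

Section~2 computes the eigenvalue asymptotics of $X^\rho$ and draws the consequences. Section~3, which does not depend on Section~2, proves Theorem~\ref{T1} together with the asymptotic optimality of the quantizers of \cite{LP05}. This completes the proof of the main result. Section~4 obtains Theorem~\ref{T2} from the same random codewords.

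\section{Riemann--Liouville processes}

\begin{Thm}[\cite{LP05}]\label{T3}
For every $\rho>0$, in $H=L^2[0,1]$,
\[
e_n(X^\rho)\sim\pi^{-(\rho+1/2)}\,(\rho+1/2)^\rho\Big(\frac{2\rho+1}{2\rho}\Big)^{1/2}\Gamma(\rho+1/2)\,(\log n)^{-\rho}\quad\text{as }n\to\infty.
\]
\end{Thm}

The covariance of $X^\rho$ is governed by the fractional integral
\[
R_\beta g(t):=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}g(s)\,ds,
\]
which is a Hilbert--Schmidt operator on $L^2[0,1]$ when $\beta>1/2$. Recall that the singular values of a compact operator are given by $s_j(A)=\inf\{\|A-F\|:\operatorname{rank}F<j\}$. Hence
\begin{equation}\label{sv}
s_{i+j}(A+B)\le s_i(A)+s_{j+1}(B),\qquad s_j(BAB')\le\|B\|\,s_j(A)\,\|B'\|.
\end{equation}

\begin{Pro}[\cite{VG}]\label{P1}
For every $\beta>1/2$, $s_j(R_\beta)\sim(\pi j)^{-\beta}$ as $j\to\infty$.
\end{Pro}

\begin{proof}
We work with complex-valued functions, which does not change the singular values. Fix $\varepsilon>0$. Extend each $g\in L^2[0,1]$ to $(-\infty,1)$ by the rule $g(s-1)=e^{-\varepsilon}g(s)$, and start the fractional integral at $-\infty$ instead of $0$. This gives the operator
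\[
L:=R_\beta+T,\qquad Tg(z):=\frac1{\Gamma(\beta)}\int_0^\infty(z+u)^{\beta-1}g(-u)\,du.
\]

{\em The operator $T$ is negligible.} On the disc $|z-1|<1$ we have $|z+u|^{\beta-1}\le u^{\beta-1}+(u+2)^{\beta-1}$. This majorant is square integrable near $0$ and grows at most polynomially, whereas $g$ has norm $e^{-\varepsilon k}\|g\|$ in $L^2[-k,1-k]$. By the Cauchy--Schwarz inequality on each unit interval, $Tg$ is therefore holomorphic on the disc and bounded there by $c\|g\|$, with $c=c(\beta,\varepsilon)$.

Suppose that $Tg$ vanishes to order at least $N$ at each of the points $a=1,\frac12,\dots,2^{1-N}$. This imposes $N^2$ continuous linear conditions on $g$. The Schwarz lemma in the disc $|z-a|<a$ gives $|Tg|\le2^{-N}c\|g\|$ on $[a/2,a]$, and so on all of $[2^{-N},1]$. Thus $\|Tg\|^2\le(4^{-N}+2^{-N})c^2\|g\|^2$, and it follows that
\begin{equation}\label{small}
s_{N^2+1}(T)\le2c\,2^{-N/2}.
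\end{equation}

{\em The operator $L$ is similar to a diagonal one.} Let $w=\varepsilon+2\pi ik$ with $k\in\mathbb Z$. The function $g(s)=e^{ws}$ obeys the extension rule, so
\[
Lg(t)=\frac1{\Gamma(\beta)}\int_0^\infty v^{\beta-1}e^{w(t-v)}\,dv=w^{-\beta}g(t).
\]
If $M$ denotes multiplication by $e^{\varepsilon t}$, then $M^{-1}LM$ is diagonal in the Fourier basis, with entries $(\varepsilon+2\pi ik)^{-\beta}$, $k\in\mathbb Z$. Its $j$th singular value is thus asymptotic to $(\pi j)^{-\beta}$. Since $\|M\|\,\|M^{-1}\|=e^\varepsilon$, we get from \eqref{sv}
\begin{equation}\label{sL}
e^{-\varepsilon}(\pi j)^{-\beta}\lesssim s_j(L)\lesssim e^{\varepsilon}(\pi j)^{-\beta}.
\end{equation}

Finally, \eqref{sv} and \eqref{small} give, for $j>N^2$,
\[
s_{j+N^2}(L)-2c\,2^{-N/2}\le s_j(R_\beta)\le s_{j-N^2}(L)+2c\,2^{-N/2}.
\]
Taking $N=[j^{1/3}]$ shows that \eqref{sL} also holds for $R_\beta$. Now let $\varepsilon\to0$.
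\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Put $\beta=\rho+1/2$. By the It\^o isometry,
\[
\E X^\rho_sX^\rho_t=\int_0^{s\wedge t}(s-r)^{\beta-1}(t-r)^{\beta-1}\,dr,
\]
which is the kernel of $\Gamma(\beta)^2R_\beta R_\beta^*$. So $\lambda_j=\Gamma(\beta)^2s_j(R_\beta)^2$, and Proposition~\ref{P1} gives \eqref{RV} with $b=2\rho+1$ and $\varphi(x)=\Gamma(\beta)^2(\pi x)^{-b}$. Insert these in Theorem~\ref{T1}, which is proved in the next section.
\end{proof}

By the singular value decomposition of $R_\beta$, the Strassen ball of $X^\rho$ is the fractional Sobolev ball $U_\rho:=\{R_{\rho+1/2}\,g:\|g\|\le\Gamma(\rho+1/2)\}$. With the same $b$ and $\varphi$, Theorem~\ref{T2} becomes the following statement.

\begin{Thm}[\cite{LP05}]\label{T4}
For every $\rho>0$,
\[
e_n(U_\rho)\sim\Gamma(\rho+1/2)\Big(\frac{\rho+1/2}{\pi\log n}\Big)^{\rho+1/2}\sim\Big(\frac\rho{\log n}\Big)^{1/2}e_n(X^\rho)\quad\text{as }n\to\infty.
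\]
\end{Thm}

\section{Asymptotically optimal functional quantizers}

We first describe the quantizers of \cite{LP05}. Cut the sequence $(Z_i)$ into consecutive blocks of length $l$. The largest eigenvalue in the $j$th block is $\mu_j:=\lambda_{(j-1)l+1}$. Put
\[
A_k:=\frac l2\sum_{j=1}^k\log\frac{\mu_j}{\mu_k},
\]
so that $A_1=0$ and $A_k\to\infty$. Fix $\vartheta\in(0,1)$. Given $n$, define $l$, $m$, $\sigma>0$ and $n_1,\dots,n_m$ by
\begin{equation}\label{par}
\begin{gathered}
l:=\big[(\max\{1,\log n\})^\vartheta\big],\qquad m:=\max\{k:A_k\le\log n\},\\
\prod_{j=1}^m(\mu_j/\sigma)^{l/2}=n,\qquad n_j:=\big[(\mu_j/\sigma)^{l/2}\big].
\end{gathered}
\end{equation}
The inequality $A_m\le\log n$ says that $\sigma\le\mu_m$. Hence $n_j\ge1$ for $j\le m$, and clearly $\prod n_j\le n$. For each $j\le m$, replace the $j$th block by a nearest point of an optimal $n_j$-codebook for $N(0,I_l)$. Call the resulting coordinates $\hat Z_1,\dots,\hat Z_{ml}$. Then
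\[
\hat X^n:=\sum_{i=1}^{ml}\lambda_i^{1/2}\hat Z_iu_i
\]
takes at most $n$ values.

\begin{Thm}[\cite{LP05}]\label{T5}
Under \eqref{RV}, and for every $\vartheta\in(0,1)$, $\E\|X-\hat X^n\|^2\sim e_n(X)^2$ as $n\to\infty$.
\end{Thm}

We prove Theorems~\ref{T1} and~\ref{T5} together. The upper bound rests on the next inequality.

\begin{Pro}\label{P2}
Let $l\ge2$ and $k\ge1$. Every random vector $Z$ in $\R^l$ with $\E|Z|^{2+2/l}<\infty$ satisfies
\begin{equation}\label{pierce}
e_k(Z)^2\le(4l/k)^{2/l}\,\E(1+|Z|)^{2+2/l}.
\end{equation}
In particular, the constants \eqref{Cl} satisfy $C(l)\sim l$ as $l\to\infty$.
\end{Pro}

\begin{proof}
Let $Y$ be a random point of $\R^l$ whose direction is uniform and whose length, independent of the direction, has density $(1+s)^{-2}$ on $(0,\infty)$. If $v_l$ is the volume of the unit ball, then $Y$ has density
\[
\frac{|y|^{1-l}}{l\,v_l\,(1+|y|)^2}.
\]
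Away from the origin, $|y|^{1-l}$ has Laplacian $(l-1)|y|^{-1-l}\ge0$. Its mean over an open ball not containing the origin is therefore at least its value at the center. Since $|y|\le2|x|$ on any such ball centered at $x$, we obtain
\begin{equation}\label{hit}
\P(|Y-x|<r)\ge\frac{r^l}{l\,|x|^{l-1}(1+2|x|)^2},\qquad0<r\le|x|.
\end{equation}

Form a codebook from the origin and $k-1$ independent copies of $Y$. Its distance $\Delta$ from a fixed point $x$ is at most $|x|$. The number $K:=4l(1+|x|)^{l+1}$ exceeds both $|x|^l$ and the denominator in \eqref{hit}, so
\[
\E\Delta^l=\int_0^{|x|^l}\P(\Delta^l>t)\,dt\le\int_0^K\Big(1-\frac tK\Big)^{k-1}dt=\frac Kk.
\]
By Jensen's inequality, $\E\Delta^2\le(K/k)^{2/l}$. Integrating over $x$ against the law of $Z$ shows that the mean squared error, averaged over the random codebook, is at most the right side of \eqref{pierce}. This proves \eqref{pierce}.

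If $Z$ has law $N(0,I_l)$, then $e_1(Z)^2=l$ and $\E|Z|^4=l(l+2)\le(l+1)^2$. As $2+2/l\le4$, Minkowski's inequality gives
\[
l\le C(l)\le(4l)^{2/l}\big(1+\sqrt{l+1}\,\big)^{2+2/l}\sim l.\qedhere
\]
\end{proof}

For the lower bound, put
\[
h(d):=\frac12\sum_{j=1}^d\log\frac{\lambda_j}{\lambda_d},\qquad D(d):=d\lambda_d+\sum_{j>d}\lambda_j.
\]

\begin{Lem}\label{L1}
If $\log n\le h(d)$, then $e_n(X)^2\ge D(d)$.
\end{Lem}

\begin{proof}
Let a prime denote projection onto the orthogonal complement of $u_1,\dots,u_d$. The variable $V:=\lambda_d\sum_{j\le d}Z_j^2+\|X'\|^2$ has mean $D(d)$. For $a\in H$ and $a_j:=\langle a,u_j\rangle$, independence gives
\[
\E\exp\frac{V-\|X-a\|^2}{2\lambda_d}
=\Bigg(\prod_{j=1}^d\int_\R e^{-(\sqrt{\lambda_j}\,z-a_j)^2/(2\lambda_d)}\frac{dz}{\sqrt{2\pi}}\Bigg)\,
\E\exp\frac{2\langle X',a'\rangle-\|a'\|^2}{2\lambda_d}.
\]
The product equals $\prod_{j\le d}(\lambda_d/\lambda_j)^{1/2}=e^{-h(d)}\le1/n$. The last expectation is at most $1$, because $\langle X',a'\rangle$ is centered normal with variance at most $\lambda_d\|a'\|^2$. Summing over the points of an $n$-codebook $\alpha$ yields
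\[
\E\exp\frac{V-\min_{a\in\alpha}\|X-a\|^2}{2\lambda_d}\le1.
\]
By Jensen's inequality, $\E\min_{a\in\alpha}\|X-a\|^2\ge\E V=D(d)$.
\end{proof}

To evaluate the bounds we use three standard consequences of \eqref{RV}: the uniform convergence theorem, Karamata's theorem and Potter's bound \cite[Section~1.5]{BGT}. They state that $\lambda_d\sim c^{-b}\varphi(x)$ whenever $d\sim cx\to\infty$ with $c>0$ fixed, that $\sum_{j>d}\lambda_j\sim d\lambda_d/(b-1)$, and that $\lambda_i/\lambda_j\le\kappa(j/i)^{b+1}$ for all $i\le j$ and some constant $\kappa$. All three are elementary for the power function $\varphi$ of Theorem~\ref{T3}. By dominated convergence, with the majorant supplied by Potter's bound,
\begin{equation}\label{h}
\frac{h(d)}d=\frac12\int_0^1\log\frac{\lambda_{\lceil td\rceil}}{\lambda_d}\,dt\longrightarrow\frac12\int_0^1\log(t^{-b})\,dt=\frac b2.
\end{equation}
Moreover,
\begin{equation}\label{D}
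d\sim\frac2b\log n\quad\text{implies}\quad D(d)\sim\frac b{b-1}\,d\lambda_d\sim D_n^*:=\Big(\frac b2\Big)^{b-1}\frac b{b-1}\,\varphi(\log n)\log n.
\end{equation}
Finally, the eigenvalues in the $j$th block lie between $\mu_{j+1}$ and $\mu_j$. Summing their logarithms over the first $k-1$ blocks gives
\begin{equation}\label{A}
h(d)\le A_k\le h(d)+\frac l2\log\frac{\lambda_1}{\lambda_d}\qquad\text{for }d=(k-1)l+1.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{T1} and~\ref{T5}]
By \eqref{h}, the least $d$ with $h(d)\ge\log n$ is asymptotic to $(2/b)\log n$. Lemma~\ref{L1} and \eqref{D} therefore give $D_n^*\lesssim e_n(X)^2$.

For the upper bound, take the parameters \eqref{par} and let $d:=(m-1)l+1$. From $A_m\le\log n<A_{m+1}$, \eqref{A} and Potter's bound we get
\[
h(d)\le\log n\le h(d+l)+O\big(l\log(d+l)\big).
\]
The first inequality and \eqref{h} give $d\lesssim(2/b)\log n$. The error term is then $o(\log n)$, because $\vartheta<1$. So the second inequality gives $d\sim ml\sim(2/b)\log n$.

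Since $n_j\ge\frac12(\mu_j/\sigma)^{l/2}$ and $\sigma\le\mu_m=\lambda_d$,
\[
e_n(X)^2\le\E\|X-\hat X^n\|^2\le\sum_{j=1}^m\mu_j\,C(l)\,n_j^{-2/l}+\sum_{i>ml}\lambda_i
\le4^{1/l}\,\frac{C(l)}l\,ml\,\lambda_d+\sum_{i>d}\lambda_i.
\]
As $l\to\infty$ with $n$, Proposition~\ref{P2} shows that the right side is asymptotic to $D(d)$, and hence to $D_n^*$. Both theorems follow.
\end{proof}

\section{Metric entropy}

It remains to prove Theorem~\ref{T2}, which was used only for Theorem~\ref{T4}. Random coverings of balls go back to Rogers \cite{Ro}, and block coverings of ellipsoids appear in \cite{DPP,LPent}; see \cite{AB} for recent refinements. Here the necessary geometric estimate is already contained in \eqref{hit}.

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $d\sim(2/b)\log n$ be the least integer with $h(d)\ge\log n$. Projecting onto the first $d$ coordinates and comparing volumes gives
\[
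n\,e_n(U_X)^d\ge\prod_{j\le d}\lambda_j^{1/2}=e^{h(d)}\lambda_d^{d/2}.
\]
Hence $e_n(U_X)^2\ge\lambda_d\sim(b/2)^b\varphi(\log n)$.

For the upper bound, let $l\ge2$ and let $Y$ be as in the proof of Proposition~\ref{P2}. For $|x|\le1$ and $\tau,\delta\in(0,1]$,
\begin{equation}\label{hit2}
\P\big(|Y-x|\le\tau|x|+2\delta\big)\ge\frac{\delta\tau^l}{9l}.
\end{equation}
This follows from \eqref{hit} with $r=\tau|x|$ if $|x|\ge\delta$, and from $\P(|Y|\le\delta)\ge\delta/2$ otherwise.

We now use $l$ blocks of length $l$. Put $\nu:=\mu_{l+1}$ and $\delta:=l^{-1}\sqrt{\nu/\lambda_1}$, and write $\Lambda z:=\sum_{i\le l^2}\lambda_i^{1/2}z_iu_i$ for $z\in\R^{l^2}$. Let the blocks of a random vector $y\in\R^{l^2}$ be independent copies of $Y$. Fix $z$ with $|z|\le1$ and apply \eqref{hit2} to its $j$th block with $\tau=\sqrt{\nu/\mu_j}$. With probability at least $p:=(\delta/(9l))^le^{-A_{l+1}}$ all $l$ events occur, and then
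\begin{equation}\label{good}
\|\Lambda z-\Lambda y\|\le\sqrt\nu\,|z|+2\delta\sqrt{l\lambda_1}=\sqrt\nu\,\big(|z|+2/\sqrt l\,\big).
\end{equation}

The unit ball of $\R^{l^2}$ contains a $\delta$-net of at most $(3/\delta)^{l^2}$ points. Draw $k:=1+[p^{-1}l^2\log(3/\delta)]$ independent copies of $y$. Since $(3/\delta)^{l^2}e^{-pk}<1$, there is an outcome in which every point of the net satisfies \eqref{good} for one of the copies. Every $z$ in the unit ball then satisfies $\|\Lambda z-\Lambda y\|\le\sqrt\nu\,(|z|+4/\sqrt l\,)$ for one of the copies.

Each element of $U_X$ has the form $\Lambda z+x'$, where $|z|\le1$, $x'$ is orthogonal to the range of $\Lambda$, and $\|x'\|^2\le\nu(1-|z|^2)$. Therefore
\[
e_k(U_X)^2\le\nu\sup_{0\le t\le1}\big((t+4/\sqrt l\,)^2+1-t^2\big)=\lambda_{l^2+1}\big(1+4/\sqrt l\,\big)^2.
\]
Potter's bound gives $\log(1/\delta)=O(\log l)$. By \eqref{h} and \eqref{A}, it follows that
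\[
\log k=A_{l+1}+O(l\log l)\sim bl^2/2\quad\text{as }l\to\infty.
\]
Given $0<c<2/b$, take $l=[\sqrt{c\log n}\,]$. Then $k\le n$ for large $n$, so $e_n(U_X)^2\lesssim c^{-b}\varphi(\log n)$. Letting $c\uparrow2/b$ completes the proof.
\end{proof}

\end{document}
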